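# Minimax Dynamic Portfolio Choice with Many Conditioning Variables and Long Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well an investor with constant relative risk aversion γ > 1 can learn an H-period trading strategy from one time series with J conditioning variables. The benchmark is the best strategy whose weights at each date are smooth additive functions of these variables. Returns are bounded, the number of assets is fixed, and the data are geometrically β-mixing. Marginal utility is assumed to satisfy an exponential forgetting condition and a moment growth bound. No Markov model is assumed and no value function is estimated. We construct an estimator from weighted least squares fits whose certainty equivalent loss vanishes at a polynomial rate, uniformly in H and with only a polylogarithmic cost in J. When the moment bound is generated by a bounded return distribution, we prove a matching lower bound. This determines the minimax loss, up to logarithmic factors, for all J and H. A long horizon acts on the rate like an explicit number of extra nonparametric dimensions.

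## 1 Introduction

When investment opportunities change over time, a long-term investor holds assets partly to hedge those changes (Merton, 1973). The optimal strategy then depends on the joint dynamics of the returns and of all the variables that forecast them. Since these dynamics are hard to specify, Brandt (1999) estimates the strategy directly, by kernel smoothing of the Euler equations. This works with only a few conditioning variables. Aït-Sahalia and Brandt (2001) reduce the variables to an index, and Brandt and Santa-Clara (2006) use linear rules.

Chen, Li, Linton and Lu (2016) allow the number J of variables to diverge by averaging the portfolios that are optimal for one variable at a time. They leave two problems aside. First, their average is a substitute for the best additive portfolio, which they expect to be difficult both to compute and to analyse. Second, their investor lives for one period and so has no hedging demand. The second problem does not reduce to the first. Even under an additive strategy, the continuation value is a general function of all the state variables, so backward induction brings the curse of dimensionality back.

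In this paper we solve the two problems together for power utility with γ > 1. We assume bounded returns on a fixed number of assets and geometric β-mixing. We also impose two conditions on normalised marginal utility: the influence of distant dates decays at an exponential rate κ, and the p-th moment grows with the holding period at an exponential rate of at most ψ(p). Consider additive rules of smoothness s. We show that, up to logarithmic factors,

$$
\min\{J^{1-1/(2s)}\varepsilon^{-1/s},\ \varepsilon^{-2}\}\ \times\ \min_{1<p\le2}\Big(\frac{e^{\ell\psi(p)}}{\varepsilon^{p}}\Big)^{1/(p-1)},\qquad \ell=\min\Big\{H-1,\frac{\log(1/\varepsilon)}{\kappa}\Big\},
\tag{1.1}
$$

observations suffice to come within ε² per period of the best additive H-period strategy. This many are also necessary whenever ψ is generated by a nondegenerate return distribution bounded away from zero and infinity.

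The first factor in (1.1) is the cost of the conditioning variables, and the second is the cost of the horizon. Each stops growing beyond a threshold. For fixed J and long horizons, the minimax loss from T observations is $T^{-2s/(2s+1+s\nu)}$ up to logarithms, for an explicit ν > 0. This is the rate of nonparametric regression in dimension 1 + sν. Hedging demand can therefore be learned without the curse of dimensionality, but in the worst case it is strictly harder to learn than myopic demand.

Several strands of work are related. Reppen and Soner (2023) and Baros, Cohen and Reisinger (2025) give generalisation bounds for controls trained on independent paths that span the whole horizon. In our setting the horizon may exceed the length of the only observed path. For tabular risk-sensitive Markov decision problems, Fei et al. (2020) and Essakine and Vernade (2026) establish costs that are exponential in the horizon. High-dimensional additive regression, the analogue of our case H = 1, is studied by Yuan and Zhou (2016), Tan and Zhang (2019) and Ferrere, Gamboa and Loubes (2026).

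The closest antecedent of our horizon effect is Hu and Wager (2023). They evaluate one given policy in a partially observed Markov decision process using importance weights on a short window, and they prove a minimax rate governed by mixing and overlap. We borrow the idea of balancing the length of the window against the variability of the weights. Here the weights come from risk aversion. They have unknown normalisations and depend on the strategy, which must itself be optimised over a nonparametric class.

Section 2 introduces the estimator and Section 3 bounds its loss. Section 4 gives the lower bound and the minimax rates. Section 5 contains examples and Section 6 concludes. Appendix A lists the assumptions, and Appendix B contains the proofs.

## 2 Methodology for estimating multi-period portfolio choice

Let $\mathbf R_t$ be the vector of gross returns on n ≥ 2 assets and $\mathbf X_t\in[0,1]^J$ the vector of conditioning variables. We observe $Z_t=(\mathbf X_{t-1},\mathbf R_t)$ for t = 1, …, T. Portfolios lie in a compact convex set $\mathcal A\subset\{w:\mathbf 1_n^\top w=1\}$ with $w^\circ=\mathbf 1_n/n$ in its relative interior. Bounded short positions are allowed.

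Fix s > 1/2 and B > 0, and put $\phi_k(x)=\cos((k-1)\pi x)$. Let $\mathcal W$ be the set of maps $w:[0,1]^J\to\mathcal A$ of the form

$$
w(\mathbf x)=w^\circ+\sum_{j=1}^J\sum_{k\ge1}\theta_{jk}\phi_k(x_j),\qquad \theta_{jk}\in\mathbb R^n,\qquad \sum_{j=1}^J\Big(\sum_{k\ge1}k^{2s}|\theta_{jk}|^2\Big)^{1/2}\le B .
\tag{2.1}
$$

This set is convex and compact in the uniform norm. It contains every $\mathcal A$-valued average $\sum_ja_jw_j(x_j)$, $\sum_j a_j=1$, for which the Sobolev norms of $a_j(w_j-w^\circ)$ sum to at most B. This is the form used by Chen et al. (2016), but here the weights and the univariate rules are optimised jointly. For $z=(\mathbf x,\mathbf r)$ and a vector-valued function h, we write $h[z]=h(\mathbf x)^\top\mathbf r$.

A strategy is a sequence $\mathbf w=(w_1,\dots,w_H)$ of rules. Put β = γ − 1 > 0. For an interval of dates I ⊂ [1, H], define the wealth and the normalised marginal utility weight by

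$$
W_I=\prod_{t\in I}w_t[Z_t],\qquad \Lambda_I=\frac{W_I^{-\beta}}{\mathsf E\,W_I^{-\beta}} .
$$

Maximising the expected utility of terminal wealth is equivalent to maximising the certainty equivalent return per period,

$$
U(\mathbf w)=-\frac1{\beta H}\log\mathsf E\,W_{[1,H]}^{-\beta}.
\tag{2.2}
$$

The loss of a strategy is $\mathcal L(\mathbf w)=\max_{\mathcal W^H}U-U(\mathbf w)$. For an estimated strategy, (2.2) is evaluated on an independent copy of the market.

For γ > 1, U is jointly concave in $(w_1,\dots,w_H)$. This elementary fact lets us dispense with dynamic programming. However, U cannot be replaced by a sample average, because the variance of $\Lambda_{[1,H]}$ is typically exponential in H. We therefore estimate its gradient from short windows.

Given an accuracy ε ∈ (0, 1), define

$$
\ell(\varepsilon)=\min\{H-1,\ \kappa^{-1}\log(1/\varepsilon)\},\qquad d(\varepsilon)=\min\{J^{1-1/(2s)}\varepsilon^{-1/s},\ \varepsilon^{-2}\},
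$$

$$
N(\varepsilon)=\min_{1<p\le2}\big(e^{\ell(\varepsilon)\psi(p)}\varepsilon^{-p}\big)^{1/(p-1)},
\tag{2.3}
$$

where κ and ψ are given in Assumptions 2 and 3. We abbreviate the last two quantities to d and N, and set

$$
\ell=\lfloor\ell(\varepsilon)\rfloor,\quad L=\log(2J/\varepsilon),\quad \tau=\varepsilon N,\quad v=L^2\varepsilon\tau,\quad m=\lceil L^3dN\rceil .
$$

Let $\mathcal I$ consist of two kinds of intervals: the windows [a, a+ℓ] for 1 ≤ a ≤ H−ℓ, with sign sg(I) = 1, and their overlaps [a+1, a+ℓ] for 1 ≤ a < H−ℓ, with sign sg(I) = −1. Subtracting overlaps from windows is the cluster approximation of statistical mechanics (Kikuchi, 1951). It cancels the boundary effects of the windows up to an exponentially small error.

Cut the sample into blocks of 2ℓ+1 observations separated by gaps of length ⌈L²⌉. Start from $w_t\equiv w^\circ$ and perform ⌈2L⁵⌉ rounds of the following steps. Each round uses 2m new blocks.

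(i) For each $I\in\mathcal I$, use the first m blocks to form m copies $W_{I,i}$ of $W_I$ under the current strategy. Let $\hat c_I$ be the unique solution of
$$m^{-1}\sum_{i=1}^m\min\{W_{I,i}^{-\beta}/\hat c_I,\ \tau\}=1.$$

(ii) For each date t, read each of the other m blocks as a copy of $(Z_{t-\ell},\dots,Z_{t+\ell})$. This gives m copies $(Z_{ti},\xi_{ti})$ of $(Z_t,\xi_t)$, where

$$
\xi_t=\frac1{w_t[Z_t]}\sum_{I\in\mathcal I,\ I\ni t}\mathrm{sg}(I)\min\{W_I^{-\beta}/\hat c_I,\ \tau\}.
\tag{2.4}
$$

(iii) Simultaneously for all t, replace $w_t$ by $w_t+\hat h_t$, where $\hat h_t$ maximises

$$
\Psi_t(h)=\frac1m\sum_{i=1}^m\Big\{\xi_{ti}h[Z_{ti}]-\Big(L^3+\frac{\xi_{ti}^2}{v}\Big)h[Z_{ti}]^2\Big\}\quad\text{over }h\in\mathcal W-w_t .
\tag{2.5}
$$

Denote the final strategy by $\hat{\mathbf w}$. Step (iii) is a weighted additive least squares fit over a convex set. Truncation of weights, as in step (i), is familiar from importance sampling (Ionides, 2008; Mehrabi and Wager, 2024). The term $\xi_{ti}^2/v$ in (2.5) prevents the fit from chasing the few observations with very high marginal utility.

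## 3 Large sample theory

Let $\mathcal P=\mathcal P_{J,H}(A,\kappa,\psi)$ be the set of laws of $\{Z_t\}$ that satisfy Assumptions 1–3 in Appendix A. Throughout, the positive constants c, C and ε₀ may depend on $(n,\mathcal A,s,B,\gamma,A,\kappa,\psi)$, but never on J, H, T or ε.

**THEOREM 3.1.** *Suppose that γ > 1 and Assumptions 1–3 hold. For all J, H ≥ 1 and ε ≤ ε₀, the procedure of Section 2 uses at most $CL^{10}d(\varepsilon)N(\varepsilon)$ observations, and*

$$
\mathsf E\,\mathcal L(\hat{\mathbf w})\le CL^7\varepsilon^2,\qquad L=\log(2J/\varepsilon).
\tag{3.1}
$$

Since $dN\le\varepsilon^{-4-\psi(2)/\kappa}$, the sample size is polynomial in 1/ε and log J, whatever the horizon. The conditioning variables need not have a density, and they may be perfectly collinear. The unrestricted optimal strategy need not be additive. If it does belong to $\mathcal W^H$, then (3.1) bounds the loss relative to it, with no smoothness or additivity required of the value function. The case H = 1 is the additive portfolio problem of Chen et al. (2016), for power utility and the class (2.1).

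The proof uses no property of the basis other than $|\phi_k(x_j)|\le1$. Theorem 3.1 therefore also holds when $\phi_k(x_j)$ is replaced by any measurable $\phi_{jk}(\mathbf x)$ bounded by one, which allows interactions among the variables.

## 4 Minimax optimality and the cost of a long horizon

We say that ψ is *generated by a return distribution* if

$$
\psi(p)=\log\mathsf E\lambda^p,\qquad \lambda=M^{-\beta}/\mathsf E M^{-\beta},
\tag{4.1}
$$

for a nonconstant gross return M bounded away from zero and infinity. This is the exact moment growth rate of $\Lambda_I$ for a portfolio with independent returns distributed as M.

**THEOREM 4.1.** *Let γ > 1 and let ψ satisfy (4.1). There is a constant A₀, depending only on n, $\mathcal A$, γ and the law of M, such that the following holds for every A ≥ A₀ and κ > 0. For all J, H ≥ 1, ε ≤ ε₀ and $T\le d(\varepsilon)N(\varepsilon)$,*

$$
\mathcal R_T:=\inf_{\hat{\mathbf w}}\sup_{P\in\mathcal P}\mathsf E\,\mathcal L(\hat{\mathbf w})\ \ge\ \frac{c\,\varepsilon^2}{\log^{12}(1/\varepsilon)} .
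\tag{4.2}
$$

*The infimum is over all estimators whose rules are measurable maps from $[0,1]^J$ to $\mathcal A$, additive or not.*

For H ≥ 2, all the markets used in the proof share the same law of $(\mathbf X_{t-1},\mathbf R_t)$, under which returns are independent of the conditioning variables. A one-period investor who conditions on $\mathbf X_{t-1}$ has nothing to learn in these markets. The entire loss in (4.2) comes from hedging demand.

The function d(ε)N(ε) is continuous and strictly decreasing. For T > 1, let $\varepsilon_T$ solve $d(\varepsilon)N(\varepsilon)=T$, and define

$$
\nu=\min_{1<p\le2}\frac{\psi(p)/\kappa+2-p}{p-1}.
\tag{4.3}
$$

**THEOREM 4.2.** *Let γ > 1, let ψ satisfy (4.1), and let A ≥ A₀ and κ > 0. For all J, H ≥ 1 and T ≥ C,*

$$
c\,\varepsilon_T^2\log^{-12}T\ \le\ \mathcal R_T\ \le\ C\,\varepsilon_T^2\log^{17}(JT).
\tag{4.4}
$$

*(i) If H ≥ 1 + (log T)/(2κ), then*

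$$
\varepsilon_T^2=\min\Big\{\Big(\frac{J^{1-1/(2s)}}T\Big)^{2s/(2s+1+s\nu)},\ T^{-2/(4+\nu)}\Big\},
\tag{4.5}
$$

*and ν ≥ ψ′(1)/κ > 0.*

*(ii) If H is fixed, then (4.5) holds with ν replaced by 0, up to a factor depending on H.*

The exponent has two regimes. If κ ≥ ψ′(2) − ψ(2), the minimum in (4.3) is at p = 2 and ν = ψ(2)/κ, so only the variance of marginal utility matters. If forgetting is slower, the minimiser lies below 2, and the rate is determined by the large deviations of long runs of poor returns.

Theorem 4.2 also shows that Assumption 2 cannot simply be dropped. The constant A₀ does not depend on κ, while ν → ∞ as κ → 0. Hence bounded returns and geometric mixing, with fixed constants, give no polynomial rate that is uniform in the horizon, even when J = 1.

## 5 Examples

The next result gives primitive conditions for Assumption 2. The state may be unobserved and of any dimension, and the estimator does not use it.

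**PROPOSITION 5.1.** *Let $Z_t=G(S_{t-1},S_t,\eta_t)$, where $\{S_t\}$ is a stationary Markov chain and the $\eta_t$ are i.i.d. and independent of it. Suppose that the return bounds of Assumption 1 hold, together with one of the following conditions.*

*(a) The chain has a transition density, relative to its stationary law, that is bounded away from zero and infinity.*

*(b) The state space is a metric space of diameter at most one. The chain and its time reversal are each generated by i.i.d. random maps with Lipschitz constant at most ρ < 1. Moreover, $\log w[G(x,x',\eta)]$ is Lipschitz in (x, x′), uniformly in η and $w\in\mathcal W$.*

*Then Assumptions 2 and 3 hold for every H, with A, κ and ψ depending only on γ and the bounds just stated.*

**EXAMPLE 5.1.** Condition (a) covers regime-switching models with positive transition probabilities, with any number of conditioning variables observed as signals of the regime. The mixing condition in Assumption 1 follows from Doeblin's theorem.

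**EXAMPLE 5.2.** Let $S_t=\mathbf X_t$ consist of J independent chains on [0, 1] with transition density $1+\vartheta(1-2x)(1-2y)$, where 0 < ϑ < 2/3. Each chain is reversible, and its conditional quantile map has Lipschitz constant at most ϑ/(2−2ϑ) < 1. The mixing coefficients are at most $CJ\vartheta^k$. If s > 3/2, the rules in $\mathcal W$ are Lipschitz in the maximum norm, uniformly in J. Thus (b) holds, with constants free of J, whenever the bounded returns are uniformly Lipschitz in $(\mathbf X_{t-1},\mathbf X_t)$ in that norm.

**EXAMPLE 5.3.** For a rough idea of magnitudes, take the lognormal approximation ψ(p) ≈ Dp(p−1)/2, with D = (γ−1)² Var(log M). Formula (4.3) then gives ν = D/κ for κ ≥ D/2, and $\nu=(1+\sqrt{D/(2\kappa)})^2-2$ otherwise. With γ = 5, an annual volatility of 8% and κ = 0.1 per year, ν is about one. For s = 2 and fixed J, a long horizon then changes the rate from $T^{-4/5}$ to about $T^{-4/7}$.

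## 6 Conclusions and extensions

Under Assumptions 1–3 and (4.1), we have determined, up to logarithmic factors, the minimax loss of learning the best smooth additive strategy for a power utility investor with γ > 1. The result holds for every number of conditioning variables and every horizon, and the rate is attained by a sequence of convex least squares problems.

Some questions remain open. The procedure is tuned with knowledge of s, B, κ and ψ. The powers of the logarithms have not been optimised, and we make no claim about performance in small samples. Assumptions 2 and 3 are imposed on all strategies in $\mathcal W^H$, and it would be useful to require them only near the optimum. The case γ < 1 needs a different method, because U need not be concave.

## A Assumptions

Let A ≥ 1 and κ > 0, and let ψ: [1, 2] → [0, ∞) be continuous. For t ∈ I, put $q_{I,t}=\mathsf E[\Lambda_I\mid Z_t]$, and put $q_{I,t}=0$ if t ∉ I. For a ≤ t ≤ b, define

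$$
\Delta_{[a,b],t}=q_{[a,b],t}-q_{[a+1,b],t}-q_{[a,b-1],t}+q_{[a+1,b-1],t}.
$$

**ASSUMPTION 1.** The process $\{Z_t\}$ is strictly stationary, with β-mixing coefficients $\mathfrak b_k\le AJe^{-k/A}$. Almost surely, $|\mathbf R_t|\le A$ and $A^{-1}\le w^\top\mathbf R_t\le A$ for all $w\in\mathcal A$.

**ASSUMPTION 2.** For all $\mathbf w\in\mathcal W^H$ and 1 ≤ a ≤ t ≤ b ≤ H,

$$
A^{-1}\le q_{[a,b],t}\le A\quad\text{a.s.},\qquad \big(\mathsf E\Delta_{[a,b],t}^2\big)^{1/2}\le Ae^{-\kappa(b-a)} .
$$

**ASSUMPTION 3.** For all $\mathbf w\in\mathcal W^H$, t ∈ I ⊂ [1, H] and 1 < p ≤ 2, almost surely $\mathsf E[\Lambda_I^p\mid Z_t]\le Ae^{|I|\psi(p)}$.

The function $q_{I,t}$ is the density of the risk-adjusted law of $Z_t$ with respect to its actual law. Assumption 2 says that this density is bounded and forgets the two ends of I at an exponential rate. It is a turnpike condition, in the spirit of the stability of the twisted law in Hansen and Scheinkman (2009), but it involves observables only. For independent data, $q_{I,t}$ is the same for all I containing t, so the condition holds for every κ when A is large enough.

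Assumption 3 only names the rate of moment growth. Since $\Lambda_I\le A^{2\beta|I|}$, it follows from Assumptions 1 and 2 with ψ(p) = 2β(p−1) log A.

## B Proofs of the theoretical results

We use the following standard facts, in which the $\sigma_i$ are independent fair signs.

(F1) The joint law of k blocks separated by gaps of length g is within total variation distance $k\mathfrak b_g$ of the product of their laws (Yu, 1994).

(F2) If φ is K-Lipschitz and Q is any real function, then
$$\mathsf E\sup_h\Big\{Q(h)+\sum_i\sigma_i\varphi(h_i)\Big\}\le\mathsf E\sup_h\Big\{Q(h)+K\sum_i\sigma_ih_i\Big\}$$
(Meir and Zhang, 2003).

(F3) If $\sum_ix_i^2\le1$, then $\mathsf E\exp\{(\sum_i\sigma_ix_i)^2/4\}\le\sqrt2$.

(F4) Let two arrays indexed by (a, b) take values in a fixed compact subinterval of (0, ∞). Suppose that, on a unit cell, their differences in a, their differences in b and their mixed differences are bounded by x, y and xy respectively. Then their ratio obeys the same bounds up to a constant factor. To see this, interpolate both arrays bilinearly and differentiate the ratio.

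From now on, p denotes a minimiser in (2.3). The definitions give

$$
e^{\ell(\varepsilon)\psi(p)}\tau^{1-p}=\varepsilon,\qquad \varepsilon^{-2}\le N\le\varepsilon^{-2-\psi(2)/\kappa},\qquad \varepsilon^{-1/s}\le d\le\varepsilon^{-2}.
\tag{B.1}
$$

In the two lemmas below and in the proof of Theorem 3.1, $\|h\|^2=\mathsf E\,h[Z_1]^2$. For a given strategy, put

$$
\tilde q_t=\sum_{I\in\mathcal I}\mathrm{sg}(I)\,q_{I,t},\qquad G_t(h)=\mathsf E\big[\tilde q_t\,h[Z_t]/w_t[Z_t]\big].
$$

**LEMMA B.1.** *Under Assumptions 1 and 2, there are constants $c_1,C_1>0$ such that, whenever $\mathbf w$ and $\mathbf w+\mathbf h$ belong to $\mathcal W^H$,*

$$
U(\mathbf w+\mathbf h)-U(\mathbf w)\ \ge\ \frac1H\sum_t\{G_t(h_t)-C_1L^2\|h_t\|^2\}-\varepsilon^2,
\tag{B.2}
$$

$$
U(\mathbf w+\mathbf h)-U(\mathbf w)\ \le\ \frac1H\sum_t\{G_t(h_t)-c_1\|h_t\|^2\}+CL^2\varepsilon^2 .
\tag{B.3}
$$

**PROOF.** Telescoping gives $q_{I,t}=\sum_{K:\,t\in K\subset I}\Delta_{K,t}$, where K ranges over intervals. An interval K ⊂ [1, H] with |K| ≤ ℓ+1 lies in a nonempty run of consecutive windows, and in exactly one fewer overlaps. A longer interval lies in none. Hence $\tilde q_t$ is the sum of $\Delta_{K,t}$ over the intervals K ∋ t with |K| ≤ ℓ+1.

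If ℓ = H−1, this sum equals $q_{[1,H],t}$. Otherwise $e^{-\kappa(\ell+1)}\le\varepsilon$, and Assumption 2 bounds the $L^2$ norm of the difference by $A\sum_{k>\ell}(k+1)e^{-\kappa k}$. In both cases, for every strategy in $\mathcal W^H$,

$$
\big(\mathsf E(q_{[1,H],t}-\tilde q_t)^2\big)^{1/2}\le CL\varepsilon .
\tag{B.4}
$$

For x ∈ [0, 1], let $F_I(x)=-\beta^{-1}\log\mathsf EW_I^{-\beta}$, evaluated at $\mathbf w+x\mathbf h$, and let $\rho_t=h_t[Z_t]/(w_t+xh_t)[Z_t]$. Differentiation gives

$$
F_I'=\sum_{t\in I}\mathsf E[q_{I,t}\rho_t],\qquad F_I''=-\sum_{t\in I}\mathsf E[q_{I,t}\rho_t^2]-\beta\,\mathsf{Var}_{\Lambda_I}\Big(\sum_{t\in I}\rho_t\Big),
$$

where the variance is taken under the law with density $\Lambda_I$. By the bounds on $q_{I,t}$ and the Cauchy–Schwarz inequality,

$$
-C|I|\sum_{t\in I}\|h_t\|^2\le F_I''\le-A^{-3}\sum_{t\in I}\|h_t\|^2 .
\tag{B.5}
$$

Put $\tilde F=\sum_{I\in\mathcal I}\mathrm{sg}(I)F_I$. By (B.4), $|F'_{[1,H]}-\tilde F'|\le CL\varepsilon\sum_t\|h_t\|$ on [0, 1]. Each date lies in at most 2ℓ+1 members of $\mathcal I$, so $|\tilde F''|\le CL^2\sum_t\|h_t\|^2$. Moreover, $\tilde F'(0)=\sum_tG_t(h_t)$ and $F_{[1,H]}=HU$.

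Integrating $F'_{[1,H]}$ over [0, 1] now gives (B.2), because $CL\varepsilon\|h_t\|\le\varepsilon^2+C^2L^2\|h_t\|^2$. For (B.3), expand $F_{[1,H]}$ at zero with the upper bound in (B.5), and use $CL\varepsilon\|h_t\|\le\|h_t\|^2/(4A^3)+C'L^2\varepsilon^2$. ∎

The next lemma uses the offset symmetrisation of Liang, Rakhlin and Sridharan (2015). We write $P_m$ for an average over m independent copies and P for the corresponding expectation.

**LEMMA B.2.** *Let Z satisfy the return bounds of Assumption 1, and let $\mathsf E\xi^2\le Cv$. For $w\in\mathcal W$ and $\mathcal H=\mathcal W-w$, define*

$$
\Gamma_1=\sup_{h\in\mathcal H}\{(P_m-P)(\xi h)-(P_m+P)(\xi^2h^2/v)\},\qquad \Gamma_2=\sup_{h\in\mathcal H}\{Ph^2-2P_mh^2\},
$$

*where h stands for h[Z]. Then $\Gamma_1,\Gamma_2\ge0$ and $\mathsf E\Gamma_1+\mathsf E\Gamma_2\le C\varepsilon^2$.*

**PROOF.** Nonnegativity follows from $0\in\mathcal H$. We first show that, for fixed points $z_i$, real numbers $e_i$ and b > 0,

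$$
\mathsf E\sup_{h\in\mathcal H}\frac1m\sum_i\{\sigma_ie_ih[z_i]-be_i^2h[z_i]^2\}\le C\Big\{\frac d{bm}+\varepsilon\Big(\frac{d\,\log(2J)\,P_me^2}m\Big)^{1/2}\Big\}.
\tag{B.6}
$$

Let $K=\lfloor(J\varepsilon^2)^{-1/(2s)}\rfloor$. Checking the cases Jε² ≤ 1 and Jε² > 1 separately gives $JK\le d$ and $\sum_{k>K}k^{-2s}\le C\varepsilon^2d$. Define vectors in $\mathbb R^m$ by $y_h=(e_ih[z_i])_i$ and $y_{jkl}=(e_i\phi_k(x_{ij})r_{il})_i$, where l indexes the assets. Let Π be the orthogonal projection onto the span of the $y_{jkl}$ with k ≤ K. Its rank is at most nd. Completing the square gives

$$
\sigma^\top y_h-b|y_h|^2\le\frac{|\Pi\sigma|^2}{4b}+\sigma^\top(\mathrm{Id}-\Pi)y_h .
$$

The first term has mean at most nd/(4b). By (2.1), the second is at most $2B\max_jV_j$, where

$$
V_j^2=\sum_{k>K}\sum_{l\le n}k^{-2s}\{\sigma^\top(\mathrm{Id}-\Pi)y_{jkl}\}^2 .
$$

Since $|y_{jkl}|^2\le A^2\sum_ie_i^2$, (F3) and Jensen's inequality give $\mathsf E\exp\{V_j^2/(C\varepsilon^2d\sum_ie_i^2)\}\le\sqrt2$. Hence $\mathsf E\max_jV_j^2\le C\varepsilon^2d\log(2J)\sum_ie_i^2$, which proves (B.6).

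For any families of functions $f_h$ and $g_h$, introducing an independent second sample gives

$$
\mathsf E\sup_h\{(P_m-P)f_h-(P_m+P)g_h\}\le2\,\mathsf E\sup_h\{P_m(\sigma f_h)-P_mg_h\}.
$$

For $\Gamma_1$, take $f_h=\xi h$ and $g_h=\xi^2h^2/v$. Then apply (B.6), conditionally on the sample, with $e_i=\xi_i$ and b = 1/v. For $\Gamma_2$, take $f_h=-h^2$ and $g_h=h^2/3$, so that the left side is $\frac23\mathsf E\Gamma_2$. As |h| ≤ A, (F2) replaces $f_h$ by 2Ah, and (B.6) applies with $e_i=2A$ and $b=1/(12A^2)$.

Since v ≥ 1, both expectations are at most $C\{vd/m+\varepsilon(vdL/m)^{1/2}\}$. The lemma follows because $vd/m\le\varepsilon^2/L$. ∎

**PROOF OF THEOREM 3.1.** The procedure uses at most $CL^8dN$ blocks, and each block with its gap has length at most CL². This gives the stated sample size. By (F1) and (B.1), replacing the blocks by independent ones changes their law by at most $\exp(CL-L^2/A)\le\varepsilon^2$. The loss is bounded by 2 log A, so we may assume that the blocks are independent. Fix one round and condition on the strategy $\mathbf w$ at its start.

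*Step 1: the pseudo-responses.* Let $I\in\mathcal I$ and 0 < r ≤ 2. We have $(x-\tau)_+\le x^p\tau^{1-p}$ and $\min(x,\tau)^2\le x^p\tau^{2-p}$ for x ≥ 0. Assumption 3 and (B.1) therefore give

$$
\mathsf E[(r\Lambda_I-\tau)_+\mid Z_t]\le C_0\varepsilon,\qquad \mathsf E[\min(r\Lambda_I,\tau)^2\mid Z_t]\le C_0\varepsilon\tau,\qquad t\in I .
\tag{B.7}
$$

In particular, $\mathsf E\min(r\Lambda_I,\tau)$ lies in $[r-C_0\varepsilon,r]$.

The ratio $\hat r_I=\mathsf EW_I^{-\beta}/\hat c_I$ solves the monotone equation $P_m\min(r\Lambda_I,\tau)=1$. Apply Bernstein's inequality at $r=1\pm2C_0\varepsilon$, with deviation $C_0\varepsilon$, variance bound $C_0\varepsilon\tau$ and range τ. This yields

$$
\mathsf P(|\hat r_I-1|>2C_0\varepsilon)\le2e^{-cm\varepsilon/\tau}\le2e^{-cL^3}.
$$

Let $\mathcal E_t$ be the event that $|\hat r_I-1|\le2C_0\varepsilon$ for all $I\in\mathcal I$ containing t. There are at most 2ℓ+1 such intervals, so $\mathsf P(\mathcal E_t^c)\le\varepsilon^2$. Given the first m blocks, on $\mathcal E_t$, (B.7) implies

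$$
\big|\mathsf E[\xi_t\mid Z_t]-\tilde q_t/w_t[Z_t]\big|\le CL\varepsilon,\qquad \mathsf E[\xi_t^2\mid Z_t]\le Cv .
\tag{B.8}
$$

*Step 2: progress at one date.* Keep this conditioning and write $\hat h=\hat h_t$. By the definitions of $\Gamma_1$ and $\Gamma_2$, and the second part of (B.8),

$$
P(\xi_t\hat h)\ge\Psi_t(\hat h)+L^3P_m\hat h^2-C\|\hat h\|^2-\Gamma_1\ge\Psi_t(\hat h)+(L^3/2-C)\|\hat h\|^2-\Gamma_1-L^3\Gamma_2 .
$$

The first part of (B.8) gives $G_t(\hat h)\ge P(\xi_t\hat h)-\varepsilon^2-CL^2\|\hat h\|^2$. If ε₀ is small, then L is large, and it follows that

$$
G_t(\hat h)-C_1L^2\|\hat h\|^2\ge\Psi_t(\hat h)-\varepsilon^2-\Gamma_1-L^3\Gamma_2 .
\tag{B.9}
$$

Let $\mathbf w^*$ maximise U over $\mathcal W^H$. Put $h_t^*=w_t^*-w_t$ and $\alpha=L^{-4}$. By convexity, $\alpha h_t^*$ is feasible in (2.5), so $\Psi_t(\hat h)\ge\Psi_t(\alpha h_t^*)$. By (B.8), the conditional mean of $\Psi_t(\alpha h_t^*)$ is at least

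$$
\alpha G_t(h_t^*)-C\alpha L\varepsilon\|h_t^*\|-C\alpha^2L^3\|h_t^*\|^2\ \ge\ \alpha\{G_t(h_t^*)-c_1\|h_t^*\|^2\}-C\varepsilon^2 .
$$

Take expectations in (B.9) and apply Lemma B.2. This gives

$$
\mathsf E\{G_t(\hat h_t)-C_1L^2\|\hat h_t\|^2\}\ge\alpha\{G_t(h_t^*)-c_1\|h_t^*\|^2\}-CL^3\varepsilon^2 .
\tag{B.10}
$$

The event $\mathcal E_t^c$ is absorbed in the last term, because both expressions in braces are bounded by CL².

*Step 3: iteration.* Average (B.10) over t. No union bound over the dates is needed, which is why H does not enter. Apply (B.2) on the left and (B.3) on the right. The updated strategy $\mathbf w^+$ then satisfies

$$
\mathsf E\mathcal L(\mathbf w^+)\le(1-L^{-4})\mathcal L(\mathbf w)+CL^3\varepsilon^2 .
$$

After ⌈2L⁵⌉ rounds, the expected loss is at most $Ce^{-2L}+CL^7\varepsilon^2$. This proves (3.1). ∎

**PROOF OF THEOREM 4.1.** In this proof L = log(1/ε), and ⟨·,·⟩ and ‖·‖ refer to Lebesgue measure on $[0,1]^J$. We assume that H ≥ 2, so that 1 ≤ ℓ ≤ L/κ for small ε, and treat H = 1 at the end. The function ψ in (4.1) is smooth and convex, with ψ(1) = 0 and $\psi'(1)=\mathsf E\lambda\log\lambda>0$.

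The idea is to correlate today's relative return with a rare run of poor market returns over the next ℓ dates. Such runs are seldom observed, but they weigh heavily in expected utility.

*Step 1: the rare runs.* Let $\lambda_t$ be independent copies of λ + (1−λ)/L. They have mean one and obey the same bounds as λ. Write $\bar\lambda$ for the upper bound. Let $D_t$ be independent Bernoulli variables with mean 1/(ℓ+1), independent of the $\lambda_t$. Put $\Pi_t=\lambda_{t+1}\cdots\lambda_{t+\ell-1}$ and

$$
\chi_t=D_t\prod_{i=1}^\ell(1-D_{t+i})\cdot\min(\Pi_t/\tau,1)\cdot\frac{\lambda_{t+\ell}-1}{\bar\lambda},\qquad \mu=\mathsf E[\chi_t\lambda_{t+1}\cdots\lambda_{t+\ell}].
$$

We claim that

$$
c\varepsilon L^{-1/2}\le\mathsf E[\Pi_t\min(\Pi_t/\tau,1)]\le C\varepsilon .
\tag{B.11}
$$

Replacing each $\lambda_t$ by the underlying copy of λ changes $\Pi_t$ by a bounded factor, since ℓ ≤ L/κ. It is therefore enough to prove (B.11) for a product Π of ℓ−1 copies of λ. Let Y = log(Π/τ), and let $\mathsf E_p$ denote expectation after tilting each factor by $\lambda^p$. The quantity to be bounded equals

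$$
e^{(\ell-1)\psi(p)}\tau^{1-p}\ \mathsf E_p\min\{e^{(2-p)Y},e^{(1-p)Y}\}.
$$

The prefactor is of exact order ε by (B.1), and the minimum is at most one. This gives the upper bound.

For the lower bound, the first-order condition in (2.3) reads ℓ(ε)ψ′(p) = log τ if p < 2, and ℓ(ε)ψ′(2) ≤ log τ if p = 2. So $|\mathsf E_pY|\le C$ in the first case and $\mathsf E_pY\le0$ in the second. In both cases the minimum is bounded below on the event $|Y-\mathsf E_pY|\le C'$. The summands of Y are bounded, and their variances are bounded below uniformly in p ∈ [1, 2]. By the Berry–Esseen theorem, this event has tilted probability at least $c/\sqrt\ell$ when C′ is large enough. This proves (B.11).

The product of the Bernoulli factors in $\chi_t$ has mean between 1/(e(ℓ+1)) and 1/(ℓ+1). Consequently

$$
c\varepsilon L^{-3/2}\le\mu\le C\varepsilon,\qquad \mathsf E\chi_t^2\le C/N,\qquad \mathsf E|\chi_t|\le\frac1{(\ell+1)\tau}.
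\tag{B.12}
$$

*Step 2: the markets.* Put $J_*=\min\{J,\lfloor\varepsilon^{-2}\rfloor\}$, $K_*=\lceil(J_*\varepsilon^2)^{-1/(2s)}\rceil$ and $d_*=J_*K_*$. Then $d/2\le d_*\le2d$ and $\varepsilon J_*^{1/2}K_*^s\le2^s$. For $\omega\in\{-1,1\}^{d_*}$, let

$$
g^\circ(\mathbf x)=L^{-4}d_*^{-1/2}\sum_{j\le J_*}\sum_{k=2}^{K_*+1}\omega_{jk}\sqrt2\,\phi_k(x_j),
$$

and let g be $g^\circ$ clipped to $[-L^{-3},L^{-3}]$. We have $\|g^\circ\|=L^{-4}$. For uniformly distributed ω, the fourth moment of $g^\circ(\mathbf x)$ is at most $CL^{-16}$, so

$$
\mathsf E_\omega\|g-g^\circ\|^2\le CL^{-10}.
\tag{B.13}
$$

Under the law $P_\omega$, the $\mathbf X_t$ are i.i.d. uniform and independent of $\{\lambda_t,D_t\}$. Given all these variables, the signs $\zeta_t\in\{-1,1\}$ are independent with means $g(\mathbf X_{t-1})\chi_t$. The returns are

$$
\mathbf R_t=\lambda_t^{-1/\beta}(\mathbf 1_n+L^{-3}\zeta_t\mathbf e),\qquad \mathbf e=(1,-1,0,\dots,0)^\top .
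$$

Observing $Z_t$ is equivalent to observing $(\mathbf X_{t-1},\lambda_t,\zeta_t)$. Since $\mathsf E[\chi_t\mid\lambda_t]=0$, these three variables are independent and $\zeta_t$ is a fair sign.

*Step 3: expected utility.* Take any measurable $\mathcal A$-valued strategy. Put $z_t(\mathbf x)=L^{-3}\mathbf e^\top w_t(\mathbf x)$ and $y_t=(1+\zeta_tz_t(\mathbf X_{t-1}))^{-\beta}$, so that $W_I^{-\beta}=\prod_{t\in I}\lambda_ty_t$. Define

$$
\bar y_t=\int\frac{(1+z_t)^{-\beta}+(1-z_t)^{-\beta}}2\,d\mathbf x,\qquad o_t=\frac{(1+z_t)^{-\beta}-(1-z_t)^{-\beta}}2,\qquad \delta_t=\frac{\langle o_t,g\rangle}{\bar y_t},
$$

and let $u_t=\mu\delta_t$. As $z_t$ is uniformly small,

$$
1\le\bar y_t\le2,\qquad c\|z_t\|^2\le\log\bar y_t\le C\|z_t\|^2,\qquad c\le-o_t/z_t\le C\ \text{ where }z_t\ne0 .
\tag{B.14}
$$

Integrating out $(\mathbf X_{t-1},\zeta_t)$ gives $\mathsf EW_I^{-\beta}=\mathsf E\prod_{t\in I}\bar y_t\lambda_t(1+\delta_t\chi_t)$.

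Expand this product, and call [t, t+ℓ] the *run* starting at t. A term with two overlapping runs vanishes because of the Bernoulli factors. A term with a run that extends beyond I has mean zero because of the factor $\lambda_{t+\ell}-1$. Disjoint runs involve independent variables. Therefore

$$
\mathsf EW_I^{-\beta}=\Xi_I\prod_{t\in I}\bar y_t,\qquad \Xi_I=\sum_{\mathcal F}\prod_{t\in\mathcal F}u_t,
\tag{B.15}
$$

where $\mathcal F$ ranges over the sets of starting dates of disjoint runs contained in I, including the empty set.

Put $r_k(a)=\Xi_{[a,k-1]}/\Xi_{[a,k]}$ for k ≥ a, and $r_k(a)=0$ for k < a. Set $u_t=0$ for t < 1. Splitting the sum according to whether a run ends at k gives

$$
1/r_k(a)=1+u_{k-\ell}\,r_{k-1}(a)\cdots r_{k-\ell}(a),\qquad k\ge a .
\tag{B.16}
$$

Let $\bar u=C\varepsilon L^{-3}$, with C large enough that $|u_t|\le\bar u$. Since $e^{\kappa\ell}\le1/\varepsilon$,

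$$
\bar u(\ell+1)e^{\kappa\ell}\le CL^{-2}.
\tag{B.17}
$$

Induction in (B.16) shows that $|r_k(a)-1|\le4\bar u$ for k ≥ a. Any product of at most ℓ such factors is thus 1 + o(1), uniformly as ε → 0. Summing the logarithms of (B.16), we obtain

$$
\beta HU(\mathbf w)=-\sum_{t\le H}\log\bar y_t-\sum_{t\le H-\ell}\vartheta_tu_t\qquad\text{for some }\vartheta_t\in[1/2,2].
\tag{B.18}
$$

*Step 4: Assumption 1.* The return bounds are clear, and $\mathfrak b_k=0$ for k > ℓ. Generate the signs from independent uniform variables. For −ℓ < t ≤ 0, replace $\zeta_t$ by the fair sign obtained from the same uniform variable. By (B.12), this changes the process with probability at most 1/τ. After the change, $\{Z_t\}_{t\le0}$ is independent of $\{Z_t\}_{t\ge1}$. Hence $\mathfrak b_k\le2/\tau$ for all k ≥ 1.

By (B.1) and the convexity of ψ, we have $\tau\ge e^{\ell\psi'(1)}$. It follows that $\mathfrak b_k\le2e^{-k\psi'(1)}$ for all k ≥ 1.

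*Step 5: Assumption 2.* Fix t ∈ [a, b]. For 0 ≤ i ≤ ℓ, put

$$
\alpha_i(a)=r_{t-1}(a)\cdots r_{t-i}(a)=\mathrm I\{a\le t-i\}\frac{\Xi_{[a,t-i-1]}}{\Xi_{[a,t-1]}},\qquad \alpha_i'(b)=\mathrm I\{t+i\le b\}\frac{\Xi_{[t+i+1,b]}}{\Xi_{[t+1,b]}} .
$$

Conditioning on $Z_t$ fixes $\lambda_ty_t$ and replaces the factor $1+\delta_t\chi_t$ by $1+\zeta_tg(\mathbf X_{t-1})\chi_t$. In the expansion of Step 3, this affects only the run that covers t, if there is one. Separating that run gives

$$
q_{[a,b],t}=\frac{\lambda_ty_t}{\bar y_t}\cdot\frac{1+\sum_{i=0}^\ell\tilde u_i\,\alpha_i(a)\alpha'_{\ell-i}(b)}{1+\sum_{i=0}^\ell u_{t-i}\,\alpha_i(a)\alpha'_{\ell-i}(b)} .
\tag{B.19}
$$

Here $\tilde u_0=\zeta_tg(\mathbf X_{t-1})\mu$. For i ≥ 1, $\tilde u_i=\delta_{t-i}\mathsf E[\chi_{t-i}\prod_k\lambda_k\mid\lambda_t]$, where k ranges over the run starting at t−i with the date t omitted. Fixing one factor changes the expectation in (B.11) by at most a constant multiple. So $|\tilde u_i|\le\bar u$ once the constant in $\bar u$ is large enough. Both sums in (B.19) are therefore at most 1/2 in absolute value, and $q_{[a,b],t}$ is bounded above and below.

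Next let $e_k=|r_k(a)-r_k(a+1)|$. Then $e_k=0$ for k < a and $e_a=1$. For k > a, (B.16) gives $e_k\le4\bar u\sum_{i=1}^\ell e_{k-i}$. By (B.17) and induction, $e_k\le e^{-\kappa(k-a)}$. Using this bound and its mirror image, we find, for a < t and b > t respectively,

$$
|\alpha_i(a)-\alpha_i(a+1)|\le Ce^{-\kappa(t-i-a)},\qquad|\alpha_i'(b)-\alpha_i'(b-1)|\le Ce^{-\kappa(b-t-i)} .
$$

By (B.17), for small ε each sum in (B.19) has differences in a, differences in b and mixed differences bounded by $e^{-\kappa(t-a)}$, $e^{-\kappa(b-t)}$ and $e^{-\kappa(b-a)}$ respectively. Then (F4) gives $|\Delta_{[a,b],t}|\le A_0e^{-\kappa(b-a)}$ for a < t < b, with A₀ free of κ. If a = t or b = t, then $\Delta_{[a,b],t}$ is a first difference or is $q_{[t,t],t}$ itself, and the same bound holds.

*Step 6: Assumption 3.* For x ∈ [1, 2], let $f(x)=|I|^{-1}\log(\mathsf E[\Lambda_I^x\mid Z_t]/A_0)$. This function is convex, and f(1) ≤ 0 by Step 5.

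We have $\Lambda_I\le e^{CL^{-3}|I|}\prod_{k\in I}\lambda_k$. Conditioning on $Z_t$ multiplies the density of the other $\lambda_k$ by at most two. By convexity, $\mathsf E\lambda_k^x\le(1-1/L)e^{\psi(x)}+1/L$, and also ψ(x) ≥ ψ′(1)(x−1). For large A₀, these facts give

$$
f(x)\le\psi(x)-2c(x-1)/L+CL^{-3}.
$$

Thus $f(x)\le\psi(x)-c(x-1)/L$ for $x\ge x_0:=1+L^{-3/2}$. For 1 < x < x₀, convexity gives

$$
\frac{f(x)}{x-1}\le\frac{f(x_0)}{x_0-1}\le\psi'(1)+CL^{-3/2}-\frac cL\le\psi'(1)\le\frac{\psi(x)}{x-1}.
$$

Hence f ≤ ψ on (1, 2]. Steps 4–6 show that every $P_\omega$ belongs to $\mathcal P$, with A₀ independent of κ.

*Step 7: an investor who knows ω.* For t ≤ H−ℓ, take $w_t=w^\circ+\frac12c_2\mu L^3g^\circ\mathbf e$, where $c_2\in(0,1)$. At the other dates take $w_t=w^\circ$. The uniform norm of $w_t-w^\circ$ is at most $C\varepsilon d_*^{1/2}/L$, and its norm in (2.1) is at most $C\varepsilon J_*^{1/2}K_*^s/L$. Both are O(1/L), so this strategy lies in $\mathcal W^H$.

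Here $z_t=c_2\mu g^\circ$ has the same sign as g at every point. By (B.14), each date t ≤ H−ℓ contributes at least

$$
c\,c_2\mu^2\langle g^\circ,g\rangle-Cc_2^2\mu^2L^{-8}
$$

to (B.18), and the other dates contribute zero. By (B.13), $\mathsf E_\omega\langle g^\circ,g\rangle\ge L^{-8}/2$. Choosing $c_2$ small gives

$$
\mathsf E_\omega\max_{\mathcal W^H}U\ge c\,\frac{H-\ell}H\,\mu^2L^{-8}.
\tag{B.20}
$$

*Step 8: an investor who must estimate ω.* For any estimator, let $\hat f_t=o_t/\|o_t\|$, with $\hat f_t=0$ if $o_t=0$. This function is computed from the data alone. By (B.14) and (B.18),

$$
\beta HU(\hat{\mathbf w})\le\sum_{t\le H-\ell}\{2\mu|\langle o_t,g\rangle|-c\|o_t\|^2\}\le C\mu^2\sum_{t\le H-\ell}\langle\hat f_t,g\rangle^2 .
\tag{B.21}
$$

Let $P_0$ be the law with g = 0. Revealing all the $\lambda_t$ and $D_t$ can only increase the Kullback–Leibler divergence between the laws of the sample. A sign with mean x has divergence at most x² from a fair sign. By (B.12) and T ≤ dN, it follows that

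$$
\mathrm{KL}(P_\omega\|P_0)\le T\|g\|^2\,\mathsf E\chi_t^2\le CL^{-8}d .
$$

We now use the entropy inequality $\mathsf E_PF\le\mathrm{KL}(P\|Q)+\log\mathsf E_Qe^F$. Let P be the joint law of a uniform ω and the data. Let Q be the law under which the data are drawn from $P_0$ independently of ω. Take $F=d_*L^8\langle\hat f_t,g^\circ\rangle^2/4$. By Bessel's inequality and (F3), $\mathsf E_Qe^F\le\sqrt2$. Together with (B.13), this gives

$$
\mathsf E\langle\hat f_t,g\rangle^2\le CL^{-8}\big(L^{-8}+d^{-1}+L^{-2}\big).
$$

Since $d\ge\varepsilon^{-1/s}$, the last factor tends to zero uniformly in J and H. For small ε, (B.20) and (B.21) therefore show that the loss, averaged over ω, is at least

$$
c\,\frac{H-\ell}H\,\mu^2L^{-8}\ge\frac{c\,\varepsilon^2L^{-11}}{\ell+1}\ge c\,\varepsilon^2L^{-12}.
$$

Finally, let H = 1. Then ℓ = 0 and $N=\varepsilon^{-2}$. Use the markets of Step 2 with $\chi_t\equiv\mu=\varepsilon$. The data are i.i.d., and Assumptions 2 and 3 involve only I = {1}, so they hold by boundedness. Formula (B.15) holds with $\Xi_{\{1\}}=1+u_1$, and $\mathsf E\chi_t^2=1/N$. Steps 7 and 8 then apply without change. ∎

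**PROOF OF THEOREM 4.2.** By (B.1), $T^{-1/2}\le\varepsilon_T\le T^{-c}$. The lower bound in (4.4) is Theorem 4.1 with $\varepsilon=\varepsilon_T$.

For the upper bound, note that p/(p−1) ≥ 2 on (1, 2]. Hence $d(x\varepsilon)N(x\varepsilon)\le x^{-2}d(\varepsilon)N(\varepsilon)$ for 1 ≤ x < 1/ε. Take $\varepsilon=C'\varepsilon_T\log^5(2JT)$ with C′ large. If ε ≤ ε₀, the procedure in Theorem 3.1 needs at most T observations and gives the bound. If ε > ε₀, the bound holds because the loss is at most 2 log A.

In case (i), $\ell(\varepsilon_T)=\kappa^{-1}\log(1/\varepsilon_T)$, so $N(\varepsilon_T)=\varepsilon_T^{-2-\nu}$. Solving dN = T gives (4.5). The bound on ν follows from ψ(x) ≥ ψ′(1)(x−1). In case (ii), $\varepsilon^{-2}\le N(\varepsilon)\le e^{(H-1)\psi(2)}\varepsilon^{-2}$, and the same calculation applies. ∎

**PROOF OF PROPOSITION 5.1.** Put $Y_k=w_k[Z_k]^{-\beta}$ and $(K_kf)(x)=\mathsf E[Y_kf(S_k)\mid S_{k-1}=x]$. We use Birkhoff's (1957) theorem: a linear map of a cone into itself, whose image has diameter at most D in the Hilbert projective metric, contracts that metric by the factor tanh(D/4).

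Under (a), $K_k$ has a kernel bounded above and below. The image of the cone of positive functions therefore has bounded diameter.

Under (b), let $\mathcal C_\theta$ be the cone of positive functions with θ-Lipschitz logarithm. Coupling two initial states through the same random map shows that $K_k\mathcal C_\theta\subset\mathcal C_{\rho\theta+C}$. For large θ, the latter cone is contained in $\mathcal C_{\rho'\theta}$ with ρ′ = (1+ρ)/2. Its diameter in $\mathcal C_\theta$ is at most $2\log\{(1+\rho')/(1-\rho')\}+2\theta$ (see Liverani, 1995).

In both cases the Hilbert metric dominates the oscillation of the logarithm of the ratio of two functions. Fix t, and let $f_b$ be $K_{t+1}\cdots K_b1$, normalised to have mean one. Then $c\le f_b\le C$ and $\sup|f_b-f_{b-1}|\le Ce^{-\kappa(b-t)}$ for some κ > 0. Applying the same argument to the reversed chain gives the corresponding bounds for $f_a^-$, the normalised version of $\mathsf E[Y_a\cdots Y_{t-1}\mid S_{t-1}=\cdot\,]$. By the Markov property,

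$$
q_{[a,b],t}=\frac{\mathsf E[f_a^-(S_{t-1})Y_tf_b(S_t)\mid Z_t]}{\mathsf E[f_a^-(S_{t-1})Y_tf_b(S_t)]}.
$$

The numerator and the denominator are bounded above and below, and both are bilinear in $(f_a^-,f_b)$. Assumption 2 now follows from (F4), and Assumption 3 from the last remark in Appendix A. ∎

## References

[1] Aït-Sahalia, Y., Brandt, M. W., 2001. Variable selection for portfolio choice. *Journal of Finance* **56**, 1297–1351.

[2] Baros, B., Cohen, S. N., Reisinger, C., 2025. Mean-field generalisation bounds for learning controls in stochastic environments. arXiv:2508.16001.

[3] Birkhoff, G., 1957. Extensions of Jentzsch's theorem. *Transactions of the American Mathematical Society* **85**, 219–227.

[4] Brandt, M. W., 1999. Estimating portfolio and consumption choice: a conditional Euler equations approach. *Journal of Finance* **54**, 1609–1645.

[5] Brandt, M. W., Santa-Clara, P., 2006. Dynamic portfolio selection by augmenting the asset space. *Journal of Finance* **61**, 2187–2217.

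[6] Chen, J., Li, D., Linton, O., Lu, Z., 2016. Semiparametric dynamic portfolio choice with multiple conditioning variables. *Journal of Econometrics* **194**, 309–318.

[7] Essakine, A., Vernade, C., 2026. Tight sample complexity bounds for entropic best policy identification. arXiv:2605.13717.

[8] Fei, Y., Yang, Z., Chen, Y., Wang, Z., Xie, Q., 2020. Risk-sensitive reinforcement learning: near-optimal risk-sample tradeoff in regret. *Advances in Neural Information Processing Systems* **33**.

[9] Ferrere, B., Gamboa, F., Loubes, J.-M., 2026. Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

[10] Hansen, L. P., Scheinkman, J. A., 2009. Long-term risk: an operator approach. *Econometrica* **77**, 177–234.

[11] Hu, Y., Wager, S., 2023. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics* **51**, 1561–1585.

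[12] Ionides, E. L., 2008. Truncated importance sampling. *Journal of Computational and Graphical Statistics* **17**, 295–311.

[13] Kikuchi, R., 1951. A theory of cooperative phenomena. *Physical Review* **81**, 988–1003.

[14] Liang, T., Rakhlin, A., Sridharan, K., 2015. Learning with square loss: localization through offset Rademacher complexity. *Proceedings of the 28th Conference on Learning Theory*.

[15] Liverani, C., 1995. Decay of correlations. *Annals of Mathematics* **142**, 239–301.

[16] Mehrabi, M., Wager, S., 2024. Off-policy evaluation in Markov decision processes under weak distributional overlap. arXiv:2402.08201.

[17] Meir, R., Zhang, T., 2003. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research* **4**, 839–860.

[18] Merton, R. C., 1973. An intertemporal capital asset pricing model. *Econometrica* **41**, 867–887.

[19] Reppen, A. M., Soner, H. M., 2023. Deep empirical risk minimization in finance: looking into the future. *Mathematical Finance* **33**, 116–145.

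[20] Tan, Z., Zhang, C.-H., 2019. Doubly penalized estimation in additive regression with high-dimensional data. *Annals of Statistics* **47**, 2567–2600.

[21] Yu, B., 1994. Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability* **22**, 94–116.

[22] Yuan, M., Zhou, D.-X., 2016. Minimax optimal rates of estimation in high dimensional additive models. *Annals of Statistics* **44**, 2564–2593.
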